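\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{Quantum state testing and polynomial identities}
\author{Claude}
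\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider testing a basis-independent property of several unknown $d$-dimensional states, or more generally of one state on a small system together with a $d$-dimensional one. Tomography takes $\Theta(d^2)$ copies, whereas equality of two states can be tested with $O(d)$. We show that for properties closed under direct sums, every polynomial saving over tomography comes from a noncommutative polynomial identity.

We attach to each such property a \emph{degree} $j\in\{2,3,\dots,\infty\}$, which is finite exactly when the property obeys an identity. With $o(d^{2-2/j})$ copies, a tester cannot robustly reject the $d$-dimensional blow-up of any fixed state, except by looking at the small system alone. With $O(d^{2-2/j})$ copies it can reject almost all of them, assuming an eigenvalue bound on the yes-instances or a further closure condition. All the exponents $1,\frac43,\frac32,\frac85,\dots$ occur, and $j=\infty$ forces $d^{2-o(1)}$ copies. In particular, testing whether $I(A:C\mid B)=0$ takes $d^{2-o(1)}$ copies when $\dim B=d$, even if $A$ and $C$ are single classical bits.
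\end{abstract}

\section{Introduction}

Suppose a device emits copies of an unknown quantum state and we want to check one structural fact about it. We might ask whether two of its outputs agree, whether they commute, or whether one register screens two others off from each other. If the large part of the system has dimension $d$, tomography settles any such question with $O(d^2)$ copies~\cite{HHJ,OW16}. B\u{a}descu, O'Donnell, and Wright~\cite{BOW} showed that for equality one can do quadratically better. Their tester estimates $\tr((\rho-\sigma)^2)$, a nonnegative polynomial that vanishes on the yes-instances.

On the other hand, estimating a spectrum, an entropy, or a trace distance is now known to take $d^{2-o(1)}$ copies~\cite{FOW,Wang}. These results do not say what separates the easy problems from the hard ones, or which exponents lie in between. They also leave out exact structural properties such as being a quantum Markov chain. That property is defined by equations, as equality is, and its classical analogue is polynomially easier than learning~\cite{CDKS}. So we ask: for which properties can tomography be beaten, and by how much?

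\subsection{Our results}

Fix a small system $\C^a$ and a unital $*$-subalgebra $\cA\subseteq\C^{a\times a}$, with an orthonormal Hermitian basis $E_1,\dots,E_r$. A \emph{pattern of size $q$} is a positive semidefinite operator
\[
 X=\sum_{u=1}^r E_u\otimes X_u\ \in\ \cA\otimes\C^{q\times q}.
\]
We call the second system $B$, the Hermitian matrices $X_u$ the \emph{components} of $X$, and $\tr_B X$ its \emph{marginal}. A \emph{state} is a pattern of trace~$1$. If $\cA=\C^{a\times a}$ we get all bipartite states. If $\cA$ is the diagonal algebra, a pattern is a tuple of positive semidefinite matrices. The state $\frac1a\sum_u\ket u\bra u\otimes\rho_u$ then models access to $a$ unknown states.

\begin{definition}
A \emph{property} is a set $\cP$ of patterns, of all sizes, that contains the zero patterns and is closed under positive scaling, \emph{rotations} $X\mapsto(I\otimes U)X(I\otimes U)^\dagger$, and componentwise direct sums. To exclude a degenerate case, we assume some state in $\cP$ has an invertible marginal.
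\end{definition}

Closure under direct sums means that a mixture of yes-instances is a yes-instance when $B$ records which one was used. Equality, commutativity, separability, and conditional independence given $B$ are all properties in this sense.

\begin{definition}
For a word $w\in[r]^k$ write $X_w=X_{w_1}\cdots X_{w_k}$. The numbers $\tr X_w$ are the \emph{moments} of degree $k$. A \emph{trace polynomial} of degree $k$ is a function $f(X)=\sum_{w\in[r]^k}c_w\tr X_w$ that is real on Hermitian tuples. It is a \emph{certificate} for $\cP$ if it is nonnegative on all patterns, zero on $\cP$, and not identically zero. The \emph{degree} of $\cP$ is the least degree of a certificate, or $\infty$ if there is none.
\end{definition}

The degree is always at least $2$. For a state $X$ of size $q$, its \emph{blow-up} is the state of size $d$
\[
 X[d]=\tfrac1L X^{\oplus L}\oplus 0,\qquad L=\lfloor d/q\rfloor .
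\]
A state of size $d$ \emph{$\delta$-resembles} $X$ if it is within trace distance $\delta$ of a rotation of $X[d]$.

Throughout, algorithms may use arbitrary entangled measurements and must succeed with probability $2/3$. The dimension $d$ is large, and implied constants may depend on all the fixed data. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\cP$ be a property of degree $j$. Given copies of a state $\rho$ of size $d$, consider the task of accepting if $\rho\in\cP$ and rejecting if $\rho$ $\delta$-resembles a fixed state $X$.
\begin{enumerate}
\item[(a)] Let $X$ be any state having the same marginal as some state in $\cP$, and let $\delta>0$. Then $\Omega(d^{2-2/k})$ copies are necessary for every integer $2\le k\le j$. This holds even under the promise $\|\rho\|=O(1/d)$.
\item[(b)] Let $j<\infty$, let $\omega$ be an invertible marginal of a state in $\cP$, and let $q$ be large enough. For almost every state $X$ of size $q$ with marginal $\omega$ there is $\delta>0$ such that $O(d^{2-2/j})$ copies suffice, provided the yes-instances satisfy $\|\rho\|\le d^{-1+1/j^2}$. The proviso can be dropped if $\cP$ is closed under filtering.
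\end{enumerate}
\end{theorem}

Here a \emph{filtering} of $X$ is a pattern with components $sX_us$, where $s$ is a real function of the matrix $\sum_uX_u^2$. The condition on the marginal in (a) is needed, because the marginal can be learned from $O(1)$ copies. Together, (a) and (b) give the complexity $\Theta(d^{2-2/j})$. Every integer $j\ge2$ occurs (Proposition~\ref{prop:every}).

The degree has an algebraic meaning. An \emph{identity} of $\cP$ is a nonzero polynomial $p$ in noncommuting variables such that $p(X_1,\dots,X_r)=0$ for all $X\in\cP$.

\begin{proposition}\label{prop:identity}
The degree $j$ of $\cP$ is finite if and only if $\cP$ has an identity. If $k$ is the least degree of an identity, then $k\le j\le 2k$.
\end{proposition}

Recall that to \emph{$\eps$-test} $\cP$ is to distinguish its states from those that are $\eps$-far from all of them in trace distance. Taking $\delta=\eps$ in Theorem~\ref{thm:main}(a) gives:

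\begin{corollary}\label{cor:necessary}
Suppose some state $X$ has the same marginal as a state in $\cP$, and its blow-ups stay $2\eps$-far from $\cP$. If $\cP$ can be $\eps$-tested with $O(d^{2-\gamma})$ copies, where $\gamma>0$, then $\cP$ has an identity of degree at most $2/\gamma$.
\end{corollary}

It is often easy to check that there is no identity. Our main application is to conditional independence.

\begin{theorem}\label{thm:markov}
Let $A$ and $C$ be classical bits and let $B$ have dimension $d$. For every $\gamma>0$, distinguishing $I(A:C\mid B)=0$ from $I(A:C\mid B)\ge.99$ bits requires $\Omega(d^{2-\gamma})$ copies of $\rho_{ABC}$.
\end{theorem}

Thus tomography has the optimal exponent for recognizing a quantum Markov chain. When $B$ is classical, $O(d^{6/7})$ samples suffice~\cite{CDKS}, against $\Theta(d)$ for learning. The difference has a simple source. Classically the Markov equation $\rho_{11}=\rho_{10}\rho_{00}^{-1}\rho_{01}$ becomes an identity on clearing the denominator, and for matrices this cannot be done.

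\begin{corollary}\label{cor:more}
Each of the following tasks requires $\Omega(d^{2-\gamma})$ copies, for every $\gamma>0$.
\begin{enumerate}
\item[(i)] Testing separability on $\C^2\otimes\C^d$, with $\eps=.49$.
\item[(ii)] Estimating to small constant error any bounded function $\Psi$ of states that is invariant under rotation and padding by zeros, satisfies $\Psi(\beta X\oplus(1-\beta)Y)=\beta\Psi(X)+(1-\beta)\Psi(Y)$, and is not determined by the marginal.
\end{enumerate}
\end{corollary}

Item (ii) covers conditional entropy, guessing probability, and entanglement of formation.

Theorem~\ref{thm:main} rests on two results that do not mention properties. The first determines the cost of telling any two blow-ups apart. It needs no assumption on ranks or commutativity.

\begin{theorem}\label{thm:moments}
Let $X$ and $Y$ be states of the same size whose moments agree in all degrees less than $k$, where $k\ge2$. Distinguishing the rotations of $X[d]$ from those of $Y[d]$ requires $\Omega(d^{2-2/k})$ copies. If some moment of degree $k$ differs, then $O(d^{2-2/k})$ copies suffice.
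\end{theorem}

The second turns any nonnegative trace polynomial into a tester. It applies to states that are not blow-ups, and $f$ need not be a sum of squares.

\begin{theorem}\label{thm:tester}
Let $f$ be a trace polynomial of degree $k\ge2$ that is nonnegative on all patterns, and let $K,\eta>0$. There are $\delta>0$ and an algorithm using $O(d^{2-2/k})$ copies of $\rho$ with the following guarantees.
\begin{itemize}
\item It rejects if $\rho$ is $\delta$-close to a state $\sigma$ with $\|\sigma\|\le K/d$ and $f(\sigma)\ge\eta d^{1-k}$.
\item It accepts if $f(\rho)=0$ and $\|\rho\|\le d^{-1+1/k^2}$. It also accepts if $f$ vanishes on all filterings of $\rho$.
\end{itemize}
\end{theorem}

We note the limits of these results. For worst-case $\eps$-testing the degree gives a lower bound, but special alternatives on which the lowest-degree certificates vanish may be harder than generic ones. We do not determine what happens in Theorem~\ref{thm:main}(b) when neither the eigenvalue bound nor closure under filtering is assumed. Nor do we track the dependence on $\eps$.

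\subsection{Outline of the remainder of the paper}

Section~\ref{sec:prior} discusses earlier work and Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:cert} proves Proposition~\ref{prop:identity} and computes some degrees. The lower bounds take two steps. Section~\ref{sec:indist} shows that states with matching moments are indistinguishable, and Section~\ref{sec:match} shows that moments can be matched whenever no certificate prevents it. Section~\ref{sec:upper} contains the algorithms.

\section{Prior work on quantum and classical testing}\label{sec:prior}

\subsection{Prior quantum work}

\paragraph{Upper bounds.}
Testing whether a state is maximally mixed takes $\Theta(d/\eps^2)$ copies~\cite{OW15}, and so does testing equality of two unknown states~\cite{BOW}. The latter paper develops minimum-variance estimators for unitarily invariant polynomials of one or two states, and it is our starting point. The exponent $2-2/k$ appears in~\cite{AISW} as the cost of estimating the R\'enyi entropy of integer order $k$. Spectrum estimation can beat tomography by logarithmic factors~\cite{PSTW,BST}.

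Our variance formula is a Poissonized form of the Hoeffding decomposition for quantum $U$-statistics~\cite{GB}. Bakshi, Singh, and Tan~\cite{BST} likewise bound variances through derivatives of the mean, and trace polynomials in two states are used in~\cite{CGW}. The new ingredients in Section~\ref{sec:upper} are a filter that preserves nonnegativity and the robustness statement of Lemma~\ref{lem:robust}.

\paragraph{Lower bounds.}
Pelecanos, Tan, Tang, and Wright~\cite{PTTW} gave numerical evidence that spectra with matching low moments are hard to distinguish. The case $a=1$ of Theorem~\ref{thm:moments} gives the exact exponent for every such pair of blow-ups. Fanizza, O'Donnell, and Wadhwa~\cite{FOW} proved $\Omega(d^{2-\gamma})$ bounds for spectrum estimation, entropy estimation, and rank testing, using specially constructed random states. Wang~\cite{Wang} obtained bounds of the form $d^2/\mathrm{polylog}(d)$ for many functionals $\tr\phi(d\rho)/d$, and hence for trace distance and fidelity. Where those results overlap with Corollary~\ref{cor:more}(ii), they are quantitatively stronger.

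These works match moments of the spectrum of one state. We must match joint moments of noncommuting matrices while keeping one side exactly inside a given property. Like~\cite{Wang}, we encode moments along one Haar-random direction at a time. Lemma~\ref{lem:chi} is a version of the quantum Ingster--Suslina method of~\cite{OWad} in which the perturbations need not be Hermitian.

\paragraph{Independence and Markov chains.}
Unconditional independence can be tested with a number of copies nearly linear in the dimension~\cite{Yu,FO,Ind}. Algorithms for learning and testing quantum Markov chains appear in~\cite{GY,SST}. We know of no earlier superlinear lower bound for testing the Markov property with entangled measurements.

\subsection{Prior classical work}

Matching moments is the standard way to prove lower bounds for symmetric properties of distributions~\cite{RRSS,Val}. The use of heavier elements to hide the behavior of lighter ones goes back to~\cite{BFR}. Section~\ref{sec:match} combines these two ideas in the noncommutative setting. The conditional independence tester of~\cite{CDKS} is built on a nonnegative quartic that vanishes on product distributions. Proposition~\ref{prop:markov} shows that there is no quantum analogue of this polynomial in any degree.

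\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$, $\|\cdot\|_{\HS}$, and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt, and trace norms. For an operator $s$ on $B$ we abbreviate $I\otimes s$ to $s$. Components $W_u=\tr_{\C^a}((E_u\otimes I)W)$, and hence moments, make sense for arbitrary complex matrices $W$.

\subsection{Moments}

Moments add under direct sums, and those of degree $k$ scale by $t^k$ under $X\mapsto tX$. So a trace polynomial of degree $k$ satisfies $f(X[d])=L^{1-k}f(X)$.

\begin{fact}\label{fact:lip}
Let $f$ be a trace polynomial of degree $k$. If $\|X\|,\|X'\|\le b$, then $|f(X)-f(X')|\le C_f\,b^{k-1}\|X-X'\|_1$.
\end{fact}

This follows by telescoping each word and applying H\"older's inequality, since $\|X_u\|\le a\|X\|$ and $\|X_u\|_1\le\|X\|_1$.

\begin{fact}\label{fact:free}
For every $k$ there is a pattern for which the matrices $X_w$, $w\in[r]^k$, are linearly independent.
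\end{fact}
\begin{proof}
Take the vector space with basis the words of length at most $k$. Let $X_u$ prepend the letter $u$, sending words of length $k$ to zero. Then $X_w$ maps the empty word to $w$, so the $X_w$ are independent. Independence is witnessed by a minor, which is a nonzero polynomial in the matrix entries. Such a polynomial cannot vanish on a nonempty open set of Hermitian tuples, and the positive definite patterns form one.
\end{proof}

\subsection{Invariant tests}\label{sec:invariant}

Here and in Section~\ref{sec:indist} we take $\cA=\C^{a\times a}$. This loses nothing, since enlarging $\cA$ only appends zero components.

Suppose $n_0$ copies suffice to distinguish all rotations of $\sigma$ from all rotations of $\sigma'$. Put $n=2n_0$ and draw $m\sim\Poi(n)$ copies. If $m\ge n_0$, which happens with probability at least $1/2$, apply a common Haar-random rotation and run the test. Otherwise reject.

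Let $T_m$ be the accepting operator on $m$ copies. By Schur--Weyl duality it is the image of an element of $\cA^{\otimes m}\otimes\C\mathfrak S_m$, where $\mathfrak S_m$ permutes the $B$ systems. Choose the preimage that vanishes on the irreducible representations not occurring in $(\C^d)^{\otimes m}$. It lies between $0$ and $1$, so it defines an operator $0\preceq T_m\preceq I$ for $B$ of \emph{every} dimension. For a complex matrix $W$ of any size, define
\begin{equation}\label{eq:g}
 g(W)=e^{-n\tr W}\sum_{m\ge0}\frac{n^m}{m!}\tr\bigl(T_mW^{\otimes m}\bigr).
\end{equation}
The series converges locally uniformly, so $g$ is entire, and $|g(\sigma)-g(\sigma')|\ge1/6$. Decomposing permutations into cycles shows that $\tr(T_mW^{\otimes m})$ is a polynomial in the moments of $W$, with coefficients independent of the size. In particular, $g(W)$ depends only on the moments of $W$.

\section{Certificates and polynomial identities}\label{sec:cert}

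A certificate of degree $1$ would have the form $\tr(F\tr_BX)$ with $0\ne F\succeq0$. This cannot vanish on a state with invertible marginal, so indeed $j\ge2$.

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Since $\cP$ is closed under scaling, the nonzero homogeneous parts of an identity are identities. If $p$ is a homogeneous identity of degree $k$, then $\|p(X)\|_{\HS}^2$ is a nonnegative trace polynomial of degree $2k$ that vanishes on $\cP$. It is nonzero by Fact~\ref{fact:free}.

Conversely, let $f$ be a certificate of degree $j$. Its derivative is $Df(X)[H]=\sum_u\tr(p_u(X)H_u)$ for some polynomials $p_u$ of degree $j-1$. Equivalently $Df(X)[H]=\tr(GH)$, where $G=\sum_uE_u\otimes p_u(X)$ is Hermitian. Let $X\in\cP$ have size $q$, and let $F\in\cA\otimes\C^{q\times q}$. The function
\[
 t\mapsto f\bigl((I+tF)X(I+tF)^\dagger\bigr)
\]
is nonnegative and vanishes at $t=0$. Its derivative there, $2\operatorname{Re}\tr(FXG)$, is therefore zero. Taking $F=(XG)^\dagger$ gives $XG=0$. Tracing out $\C^a$ gives $\sum_uX_up_u(X)=0$. This polynomial has degree $j$. It is nonzero, because by Euler's formula its trace on an arbitrary pattern is $jf(X)$.
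\end{proof}

\begin{example}
Equality of two states has the certificate $\tr((X_1-X_2)^2)$ used in~\cite{BOW}, and degree $2$.

Commutativity has the certificate $\tr(X_1^2X_2^2)-\tr(X_1X_2X_1X_2)$; see~\cite{WG}. Its degree is exactly $4$. Indeed, two-letter words of length at most $3$ with the same letter counts are cyclic shifts of each other. So a trace polynomial of degree at most $3$ is determined by its values on patterns of size $1$, and these all commute.

Consider the rotations of direct sums of patterns of size at most $m$. These can be stored in an $m$-dimensional quantum memory together with a classical one. If $r\ge2m$, their least identity has degree $2m$ by the Amitsur--Levitzki theorem~\cite{AL}, so $2m\le j\le4m$. All three properties are closed under filtering.
\end{example}

\begin{proposition}\label{prop:every}
Let $\cA$ be diagonal and $k\ge2$. The property $X_1X_2\cdots X_k=0$ of $k$-tuples has degree $2k-2$. The property $(X_0-X_1)X_2\cdots X_k=0$ of $(k+1)$-tuples has degree $2k-1$.
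\end{proposition}
\begin{proof}
Certificates of these degrees are the squared Hilbert--Schmidt norms of
\[
 \sqrt{X_1}X_2\cdots X_{k-1}\sqrt{X_k}\qquad\text{and}\qquad(X_0-X_1)X_2\cdots X_{k-1}\sqrt{X_k}.
\]

Now let $f$ be any certificate for the first property. Each variable can be rescaled without leaving the property. Passing to the part of lowest degree in each variable in turn, we may assume $f$ is homogeneous in each. Every variable occurs, since setting it to zero gives a yes-instance. It remains to show that $X_i$ occurs at least twice when $1<i<k$.

Otherwise $f=\tr(X_ip)$ for a polynomial $p$ in the other variables. Taking $X_i=vv^\dagger$ shows that $p$ has positive semidefinite values. If $X_{i-1}v=0$, this choice is a yes-instance, so $v^\dagger pv=0$ and hence $pv=0$. By complexification, $pv=0$ for all complex tuples with $X_{i-1}v=0$ and $v^\dagger X_{i-1}=0$. Apply this to the prepending operators of Fact~\ref{fact:free} on words of length at most $\deg p$, with $v$ the empty word and $X_{i-1}$ modified to kill $v$. We find that every word in $p$ ends in $X_{i-1}$. In the same way every word ends in $X_{i+1}$. So $p=0$, a contradiction.

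For the second property, use the variables $S=X_0+X_1$ and $D=X_0-X_1$. The part of $f$ of lowest degree in $D$ is nonnegative for $S\succ0$ and every Hermitian $D$, and it vanishes when $DX_2\cdots X_k=0$. Its degree in $D$ is therefore even and positive. The argument above then applies to $X_2,\dots,X_k$, with $D$ in place of $X_1$.
\end{proof}

\begin{proposition}\label{prop:markov}
Let $\cA$ be the diagonal algebra of two bits $A$ and $C$. The nonnegative multiples of states with $I(A:C\mid B)=0$ form a property of degree $\infty$.
\end{proposition}
\begin{proof}
The conditional mutual information of a direct sum is the weighted average over the summands, so this is a property. Let $S_0,S_1,T_0,T_1\succeq0$. The pattern with components $X_{xy}=S_x\otimes T_y$ is a product of an operator on $AB_1$ and one on $B_2C$, where $B=B_1B_2$. Hence it has the property.

A word of length $k$ in the four letters $xy$ is the same as a pair $(w,w')$ of binary words of length $k$, and it evaluates to $S_w\otimes T_{w'}$. By Fact~\ref{fact:free} we can make the $S_w$ linearly independent, and likewise the $T_{w'}$. Then all $4^k$ products are independent. So there is no identity, and Proposition~\ref{prop:identity} applies.
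\end{proof}

\section{Indistinguishability from matching moments}\label{sec:indist}

In this section we prove the lower bound in Theorem~\ref{thm:moments}. We turn $X[d]$ into $Y[d]$ one block at a time. To control one step, we multiply the block by a complex number $z$. We show that the function $g$ of~\eqref{eq:g} stays bounded until $|z|$ is of order $d/\sqrt n$, and then apply the maximum principle.

\subsection{Complex perturbations}

\begin{lemma}\label{lem:chi}
Let $\rho\succeq0$ have any trace. Let $J$ be a bounded random complex matrix and $J'$ an independent copy. Then
\[
 \bigl|\E g(\rho+\sqrt\rho J)\bigr|^2\le\E\exp\bigl(n\tr(J'^\dagger J)\bigr).
\]
\end{lemma}
\begin{proof}
On sequences $(F_m)_{m\ge0}$, where $F_m$ is an operator on $m$ copies, use the inner product
\[
 \langle F,F'\rangle=e^{-n\tr\rho}\sum_m\frac{n^m}{m!}\tr(F_m^\dagger F'_m).
\]
Put $\tau=\bigl((\sqrt\rho)^{\otimes m}T_m\bigr)_m$ and $\psi_J=e^{-n\tr(\sqrt\rho J)}\bigl((\sqrt\rho+J)^{\otimes m}\bigr)_m$. Then $g(\rho+\sqrt\rho J)=\langle\tau,\psi_J\rangle$. Also $\langle\tau,\tau\rangle\le1$, because $T_m^2\preceq I$. Summing the exponential series gives $\langle\psi_{J'},\psi_J\rangle=\exp(n\tr(J'^\dagger J))$. Now apply Cauchy--Schwarz to $\langle\tau,\E\psi_J\rangle$.
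\end{proof}

The lemma only allows perturbations whose range lies in that of $\rho$. Since they need not be Hermitian, they can still produce the moments we need.

\begin{lemma}\label{lem:lift}
Let $X$ and $Z$ be patterns of size $q$ with the same marginal, and let $\widehat X=X\otimes I_{q^2}$. There is a complex matrix $W$, acting on the same space as $\widehat X$, that has the same moments as $Z$ and satisfies $\ran W\subseteq\ran\widehat X$.
\end{lemma}
\begin{proof}
Let $\Theta=\sum_{i=1}^q\bra i\otimes\bra i\otimes I_q$, a map from $(\C^q)^{\otimes3}$ to $\C^q$. The vectors $(I_a\otimes\bra i)x$, for $i\in[q]$ and $x\in\ran X$, span $\ran(\tr_BX)$. Hence $I_a\otimes\Theta$ maps $\ran\widehat X$ onto $\ran(\tr_BX)\otimes\C^q$. This space contains $\ran Z$, since the marginals agree.

So there is a linear map $S:\C^a\otimes\C^q\to\ran\widehat X$ with $(I_a\otimes\Theta)S=Z$. Put $W=S(I_a\otimes\Theta)$. Writing $S=\sum_uE_u\otimes S_u$, we have $W_u=S_u\Theta$ and $Z_u=\Theta S_u$. The moments agree by cyclicity of the trace.
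\end{proof}

\subsection{Replacing one block}

\begin{lemma}\label{lem:block}
Let $X$ and $Y$ be states of size $q$ with the same marginal. There is $c=c(X,Y)>0$ such that the following holds. Let $0\le i<L$, let $\xi=\frac1L(X^{\oplus i}\oplus Y^{\oplus(L-1-i)})$, and let $Z\in\{X,Y\}$. Then
\[
 |g(\xi\oplus zZ/L)|\le\sqrt2\qquad\text{for all complex $z$ with }1\le|z|\le cL/\sqrt n .
\]
\end{lemma}
\begin{proof}
By symmetry between $X$ and $Y$, assume $i\ge(L-1)/2$. Take $\widehat X$ and $W$ from Lemma~\ref{lem:lift}, and put $\rho=\xi\oplus\widehat X/L$. Grouping the copies of $X$, we can write, up to a rotation,
\[
 \rho=\tfrac1L(\widehat X\otimes I_m)\oplus\xi',\qquad m=\lfloor i/q^2\rfloor+1\ge\frac{L}{2q^2}.
\]
Let $J_0=\widehat X^{-1/2}(zW-\widehat X)$, with the inverse taken on the range. Then $\widehat X^{1/2}J_0=zW-\widehat X$. Moreover $\|J_0\|_{\HS}\le C|z|$, where $C$ depends only on $X$ and $Y$.

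Let $v$ be a uniformly random unit vector in $\C^m$, and put $J=L^{-1/2}(J_0\otimes vv^\dagger)\oplus0$. Then
\[
 \rho+\sqrt\rho J=\tfrac1L\bigl(\widehat X\otimes(I-vv^\dagger)+zW\otimes vv^\dagger\bigr)\oplus\xi'.
\]
For every $v$ this is a rotation of $\xi\oplus zW/L$, so it has the same moments as $\xi\oplus zZ/L$.

Set $\theta=n\|J_0\|_{\HS}^2/L$. For independent $v,v'$ we have $\E|\langle v,v'\rangle|^{2l}=\binom{m+l-1}{l}^{-1}\le l!/m^l$. Lemma~\ref{lem:chi} therefore gives
\[
 |g(\xi\oplus zZ/L)|^2\le\E\exp\bigl(\theta|\langle v,v'\rangle|^2\bigr)\le\sum_{l\ge0}(\theta/m)^l .
\]
With $c=1/(2qC)$ we have $\theta/m\le1/2$, and the sum is at most $2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:moments}]
The marginals of $X$ and $Y$ agree, since $k\ge2$. Let $g$ come from a successful test as in Section~\ref{sec:invariant}, and put $\lambda=cL/\sqrt n$. If $\lambda<1$ then $n=\Omega(d^2)$, so assume $\lambda\ge1$. For $\xi$ as in Lemma~\ref{lem:block}, consider the entire function
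\[
 h(z)=g(\xi\oplus zX/L)-g(\xi\oplus zY/L).
\]
The moments of the two arguments agree modulo $z^k$. By~\eqref{eq:g}, $h$ vanishes to order at least $k$ at the origin. By Lemma~\ref{lem:block}, $|h|\le3$ on the circle $|z|=\lambda$. The maximum principle applied to $h(z)/z^k$ gives $|h(1)|\le3\lambda^{-k}$. Summing over $i=0,\dots,L-1$, we obtain
\[
 \tfrac16\le|g(X[d])-g(Y[d])|\le3L\Bigl(\frac{\sqrt n}{cL}\Bigr)^k .
\]
Hence $n=\Omega(L^{2-2/k})$.
\end{proof}

\section{Matching the moments}\label{sec:match}

\subsection{Moment matching in the absence of certificates}

Fix a property $\cP$ of degree greater than $k$, where $k\ge1$. Let $\mu(X)$ be the vector of all moments of $X$ of degrees $1,\dots,k$. Let $V$ be the real span of these vectors over all patterns. Call $y\in V$ \emph{regular} if there is a size $q'$ such that every point of $V$ near $y$ is $\mu(Z)$ for some pattern $Z$ of size $q'$. The regular points form an open set, which is preserved by adding any $\mu(Z)$.

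\begin{lemma}\label{lem:regular}
There is $M\in\cP$ such that $\mu(M)$ is regular.
\end{lemma}
\begin{proof}
We first show that regular points exist. Suppose a linear functional $\ell$ on $V$ annihilates the image of the derivative of $\mu$ at every positive definite pattern. Then $\ell\circ\mu$ is constant on the patterns of each size. It vanishes at $0$, so $\ell=0$. Hence there are positive definite patterns $Z_1,\dots,Z_m$ at which these images together span $V$. The map $(Z_1,\dots,Z_m)\mapsto\sum_i\mu(Z_i)$ is a submersion there, so its value $y_0=\mu(\bigoplus_iZ_i)$ is regular.

Let $\mathcal C$ be the convex cone generated by all the vectors $\mu(Z)$, and let $\mathcal C_{\cP}\subseteq\mathcal C$ be the one generated by those with $Z\in\cP$. Suppose $\mathcal C_{\cP}$ misses the interior of $\mathcal C$. By the separation theorem, some nonzero functional $\ell$ is nonnegative on $\mathcal C$ and zero on $\mathcal C_{\cP}$. Write $\ell\circ\mu=f_1+\dots+f_k$, where $f_i$ is a trace polynomial of degree $i$. By scaling, each $f_i$ vanishes on $\cP$, and the first nonzero one is nonnegative. That is a certificate of degree at most $k$, a contradiction.

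So $\mathcal C_{\cP}$ meets the interior of $\mathcal C$. Make the coefficients rational, clear denominators, and take a direct sum. This gives $M_0\in\cP$ with $\mu(M_0)$ in the interior of $\mathcal C$. Consequently
\[
 \mu(M_0)=c_0y_0+\sum_{i\ge1}c_i\mu(Z'_i)
\]
for finitely many patterns $Z_i'$, with $c_0>0$ and $c_i\ge0$. By Dirichlet's approximation theorem, there are arbitrarily large integers $N$ for which all the numbers $Nc_i$ are as close as we like to integers. For such $N$, the vector $N\mu(M_0)$ is a point near $y_0$ plus the moment vector of a pattern. It is therefore regular, and we take $M=M_0^{\oplus N}$.
\end{proof}

We now scale $M$ up, so that it controls the higher moments while carrying little of the trace.

\begin{proposition}\label{prop:mask}
Let $X$ and $Y\in\cP$ be states with the same marginal, and let $\delta>0$. There are states $X'$ and $Y'\in\cP$ of a common size, with the same moments up to degree $k$, of the form
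\[
 X'=\tfrac{1-\beta}{N}X^{\oplus N}\oplus X'',\qquad Y'=\tfrac{1-\beta}{N'}Y^{\oplus N'}\oplus Y'',\qquad 0\le\beta\le\delta .
\]
The copies of $X$ occupy at least a $1-\delta$ fraction of the size of $X'$.
\end{proposition}
\begin{proof}
Let $q$ and $q_0$ be the sizes of $X$ and $Y$, and take $M$ from Lemma~\ref{lem:regular}. Let $D_t$ multiply the moments of degree $i$ by $t^i$. It preserves $V$, since $D_t\mu(Z)=\mu(tZ)$. The vector $e=\mu(q_0Y)/q_0-\mu(X)$ lies in $V$, and its degree-$1$ part is zero.

Let $N$ be a large multiple of $q_0$, and put $t=N^{2/3}$. Then $ND_{1/t}e=O(N/t^2)$ tends to zero. So there is a pattern $Z$, of a size $q'$ independent of $N$, with $\mu(Z)=\mu(M)+ND_{1/t}e$. Applying $D_t$ and rearranging gives
\[
 \mu\bigl(X^{\oplus N}\oplus tZ\bigr)=\mu\bigl((q_0Y)^{\oplus N/q_0}\oplus tM\bigr).
\]
The pattern on the right is in $\cP$. Pad both patterns with zeros to a common size $Nq+O(1)$, and divide by their common trace $N+t\tr M$. Then $\beta=O(t/N)$, which also tends to zero.
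\end{proof}

\subsection{Consequences for testing}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Proposition~\ref{prop:mask} with $k-1<j$ in place of $k$ and $\delta/3$ in place of $\delta$. Apart from a summand of trace at most $\delta/3$, the state $X'[d]$ consists of at least $(1-\delta/3-o(1))\lfloor d/q\rfloor$ equally weighted copies of $X$. So it $\delta$-resembles $X$, and so do its rotations. All rotations of $Y'[d]$ lie in $\cP$. Both states have norm $O(1/d)$. The lower bound in Theorem~\ref{thm:moments}, applied to $X'$ and $Y'$, finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}]
The property has degree $\infty$ by Proposition~\ref{prop:markov}. Let $X$ be the state of size $1$ in which $A=C$ is a uniform bit. Its blow-ups have $I(A:C\mid B)=1$. It has the same marginal as the Markov chain in which $A=B=C$ is a uniform bit.

By the Alicki--Fannes inequality~\cite{AF}, $I(A:C\mid B)$ is uniformly continuous in trace distance, with a modulus that depends only on $\dim A$. So for a small absolute constant $\delta$, every state that $\delta$-resembles $X$ has $I(A:C\mid B)\ge.99$. Now apply Theorem~\ref{thm:main}(a) with $k\ge2/\gamma$.
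\end{proof}

By the same continuity, the no-instances are a constant trace distance from every Markov chain. So the bound also holds for $\eps$-testing with a small absolute constant $\eps$.

\begin{proof}[Proof of Corollary~\ref{cor:more}]
For (i), the separable patterns have nonempty interior in every size. By Fact~\ref{fact:free} they have no identity. A Bell state $X$ has the same marginal as the maximally mixed state. Its blow-ups are $1/2$-far from separable, since the projector onto their support has expectation at most $1/2$ in every product state. Apply Theorem~\ref{thm:main}(a) with $\delta<.01$.

For (ii), choose states $X,Y$ with the same marginal and $\Psi(X)\ne\Psi(Y)$. The set of all patterns is a property of degree $\infty$. For any $k$, Proposition~\ref{prop:mask} gives $X',Y'$ with the same moments up to degree $k$ and with $\Psi(X'[d])=\Psi(X)+O(\delta)$ and $\Psi(Y'[d])=\Psi(Y)+O(\delta)$. For small $\delta$, an estimate of $\Psi$ to within $|\Psi(X)-\Psi(Y)|/3$ distinguishes their rotations. Apply the lower bound in Theorem~\ref{thm:moments}.
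\end{proof}

\section{Estimating trace polynomials}\label{sec:upper}

We want to estimate a trace polynomial of degree $k$ to within $O(n^{-k/2})$. Large eigenvalues of $\rho$ make this impossible in general. We show that it is always possible for a suitable filtering of $\rho$, without learning the filter.

\subsection{A variance formula}

Let $\Phi$ be an entire function of a matrix $W$ on $\C^a\otimes\C^d$, real on Hermitian matrices, with $\Phi(0)=0$. Define the operator $K_p(W)$ on $p$ copies by
\[
 D^p\Phi(W)[H_1,\dots,H_p]=\tr\bigl(K_p(W)\,(H_1\otimes\dots\otimes H_p)\bigr).
\]
It is invariant under permuting the copies, and it is Hermitian when $W$ is.

\begin{lemma}\label{lem:variance}
Suppose $\|K_p(W)\|\le C\tau^p$ for all $p\ge1$ and all Hermitian $W$. Then $\Poi(n)$ copies of a state $\rho$ give an unbiased estimate of $\Phi(\rho)$ with variance
\[
 \sum_{p\ge1}\frac{\tr\bigl(\rho^{\otimes p}K_p(\rho)^2\bigr)}{p!\,n^p}\le C^2e^{\tau^2/n}.
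\]
\end{lemma}
\begin{proof}
On $m$ copies, measure the observable $\sum_{S\subseteq[m]}n^{-|S|}K^{(S)}$, where $K^{(S)}$ is $K_{|S|}(0)$ acting on the copies in $S$. Since $\E\binom mp=n^p/p!$, its mean is the Taylor series of $\Phi(\rho)$.

For the second moment, group the pairs $(S,S')$ by $p=|S\cap S'|$, $l=|S\setminus S'|$, and $l'=|S'\setminus S|$. The expected number of such pairs is $n^{p+l+l'}/(p!\,l!\,l'!)$. Each contributes $n^{-2p-l-l'}\tr(\rho^{\otimes p}K_{p,l}K_{p,l'})$, where $K_{p,l}$ is $K_{p+l}(0)$ averaged against $\rho$ in its last $l$ copies. Taylor's formula gives $\sum_lK_{p,l}/l!=K_p(\rho)$, and the hypothesis makes all the sums absolutely convergent. So the second moment is the displayed series together with its $p=0$ term, which is $\Phi(\rho)^2$.
\end{proof}

\subsection{A filtered observable}

Write $\sinc x=(\sin x)/x$. Given $\rho$ and $n$, let
\[
 R=\sum_u\rho_u^2,\qquad s=\sinc\bigl(\sqrt{nR}\bigr).
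\]

\begin{proposition}\label{prop:estimator}
For every trace polynomial $f$ of degree $k$, $\Poi(n)$ copies of any state $\rho$ give an unbiased estimate of $f(s\rho s)$ with variance $O(n^{-k})$. The constant depends only on $f$.
\end{proposition}
\begin{proof}
On $\C^{r+1}\otimes\C^d$ define
\[
 \Lambda(W)=\sum_{u=1}^r\bigl(\ket0\bra u+\ket u\bra0\bigr)\otimes W_u .
\]
This is linear in $W$, and Hermitian when $W$ is. Let $\phi(x)=x\sinc^2x=\int_0^1\sin(2\theta x)\,d\theta$. Since $\Lambda(\rho)^2$ acts as $R$ on $\ket0\otimes\C^d$, we have $\bra u\phi(\sqrt n\Lambda(\rho))\ket0=\sqrt n\,\rho_us^2$. Hence the entire function
\[
 \Phi(W)=\sum_wc_w\tr\prod_{l=1}^k\bra{w_l}\,\phi\bigl(\sqrt n\Lambda(W)\bigr)\ket0
\]
satisfies $\Phi(\rho)=n^{k/2}f(s\rho s)$. The same formula shows that $\Phi$ is real on all Hermitian matrices.

We bound the derivatives of $\Phi$ at a Hermitian $W$. The function $\phi$ is a combination, of total weight $1$, of the exponentials $e^{\mathrm i\theta x}$ with $|\theta|\le2$. Apply Duhamel's formula and the product rule. This expresses $D^p\Phi(W)[H_1,\dots,H_p]$ as a combination, of total weight at most $(2k\sqrt n)^p\sum_w|c_w|$, of terms in which $\Lambda(H_1),\dots,\Lambda(H_p)$ are inserted in some order between unitaries.

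Expand each $\Lambda(H_l)$ into its $2r$ summands. Up to the order of the $H_l$, every resulting term has the form
\[
 \tr\bigl(V_1(H_1)_{u_1}\cdots V_p(H_p)_{u_p}\bigr).
\]
Here each $V_l$ is a product of $d\times d$ blocks of unitaries, so $\|V_l\|\le1$. The term equals $\tr(\Gamma(H_1\otimes\dots\otimes H_p))$, where $\Gamma$ is a cyclic shift of the $B$ systems times $\bigotimes_l(E_{u_l}\otimes V_l)$. As $\|\Gamma\|\le1$, we conclude that
\[
 \|K_p(W)\|\le(4rk\sqrt n)^p\sum_w|c_w| .
\]
By Lemma~\ref{lem:variance}, $\Phi(\rho)$ can be estimated with variance $O(1)$. Divide by $n^{k/2}$.
\end{proof}

Filtering has little effect on a state of small norm. Since $|\sinc x|\le1$ and $1-\sinc x\le x^2/6$, we have $\|s\rho s-\rho\|_1\le2\|I-s\|=O(n\|\rho\|^2)$. By Fact~\ref{fact:lip},
\begin{equation}\label{eq:bias}
 |f(s\rho s)-f(\rho)|=O\bigl(n\|\rho\|^{k+1}\bigr).
\end{equation}

\subsection{Robustness of nonnegative trace polynomials}

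A perturbation of small trace norm can change a trace polynomial enormously, as we saw in Section~\ref{sec:match}. For a nonnegative trace polynomial, a large change can only be an increase.

\begin{lemma}\label{lem:robust}
Let $f$ be a trace polynomial of degree $k$ that is nonnegative on all patterns. Let $X$ and $\sigma$ be patterns of size $d$ with $\|\sigma\|\le K/d$ and $\|X-\sigma\|_1\le\delta$. Then $f(X)\ge f(\sigma)-C\delta d^{1-k}$, where $C$ depends only on $f$ and $K$.
\end{lemma}
\begin{proof}
At most $\delta d$ eigenvalues of $X-\sigma$ exceed $1/d$. Their eigenvectors lie in $\C^a\otimes\cW_0$ for some subspace $\cW_0\subseteq\C^d$ of dimension at most $a\delta d$. Let $Q$ project onto $\cW_0^\perp$, and put $X'=QXQ$. Then $\|X'\|\le(K+1)/d$, and
\[
 \|X'-\sigma\|_1\le\delta+\|Q\sigma Q-\sigma\|_1\le\delta+2a\dim(\cW_0)K/d=O(\delta).
\]
By Fact~\ref{fact:lip}, $f(X')\ge f(\sigma)-O(\delta d^{1-k})$.

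It remains to compare $f(X)$ with $f(X')$. Let $\cW_i$ be the span of the spaces $X_w\cW_0$ over words $w$ of length at most $i$, and let $\Pi$ project onto $\cW_k$. Then $\Pi$ has rank $O(\delta d)$ and commutes with $Q$. We claim that
\begin{equation}\label{eq:local}
 f(X)-f(QXQ)=f(\Pi X\Pi)-f(Q\Pi X\Pi Q).
\end{equation}
Indeed, for each word $w$ of length $k$, telescoping gives
\[
 \tr X_w-\tr(QXQ)_w=\sum_{l=1}^k\tr\bigl(QX_{w_1}\cdots QX_{w_{l-1}}\,(I-Q)\,X_{w_l}\cdots X_{w_k}\bigr).
\]
By cyclicity, each term is the trace over $\cW_0$ of a product of $k$ components and some factors $Q$. A component maps $\cW_i$ into $\cW_{i+1}$, and $Q$ preserves $\cW_i$. So a vector starting in $\cW_0$ never leaves $\cW_k$. The term is thus unchanged when $X$ is replaced by $\Pi X\Pi$, which proves~\eqref{eq:local}.

On the right of~\eqref{eq:local}, $f(\Pi X\Pi)\ge0$ because $\Pi X\Pi$ is a pattern. The pattern $Q\Pi X\Pi Q=\Pi X'\Pi$ has norm $O(1/d)$ and trace $O(\delta)$. By Fact~\ref{fact:lip}, its value is $O(\delta d^{1-k})$. Therefore $f(X)\ge f(X')-O(\delta d^{1-k})$.
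\end{proof}

\subsection{Consequences for testing}

Take $n=C_0d^{2-2/k}$ in Proposition~\ref{prop:estimator}, and abort if more than $10n$ copies are drawn. For any constant $\eta>0$ and large enough $C_0$, the inequalities of Markov and Chebyshev show that with probability at least $2/3$ we obtain $f(s\rho s)$ to within $\frac{\eta}{10}d^{1-k}$.

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
The algorithm rejects if the estimate exceeds $\frac\eta4d^{1-k}$.

If $f$ vanishes on all filterings of $\rho$, then $f(s\rho s)=0$. If instead $f(\rho)=0$ and $\|\rho\|\le d^{-1+1/k^2}$, then~\eqref{eq:bias} gives
\[
 f(s\rho s)=O\bigl(d^{1-k}\cdot d^{-(k-1)/k^2}\bigr)=o(d^{1-k}).
\]
In both cases the algorithm accepts.

Now suppose $\|\rho-\sigma\|_1\le2\delta$, with $\sigma$ as in the theorem. Since $0\le1-\sinc x\le|x|$, we have
\[
 \tr(I-s)\le\sqrt n\,\tr\sqrt R\le\sqrt n\sum_u\|\rho_u\|_1\le r\sqrt n .
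\]
The middle step is the triangle inequality for the trace norm of the block column with entries $\rho_u$. It follows that
\[
 \|s\rho s-\sigma\|_1\le\|\rho-\sigma\|_1+\|s\sigma s-\sigma\|_1\le2\delta+2ar\sqrt n\,K/d\le3\delta
\]
for large $d$. Apply Lemma~\ref{lem:robust} to the pattern $s\rho s$. If $\delta$ is small enough in terms of $f$, $K$, and $\eta$, it gives $f(s\rho s)\ge\frac\eta2d^{1-k}$, and the algorithm rejects.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:moments}]
Let $f$ be the real or imaginary part of a moment of degree $k$, chosen so that $\eta=|f(X)-f(Y)|>0$. The values of $f$ on the two blow-ups differ by $\eta L^{1-k}\ge\eta d^{1-k}$. By~\eqref{eq:bias}, filtering changes them by $o(d^{1-k})$. So the estimate tells them apart.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $f$ be a certificate of degree $j$, and let $Z$ be a pattern with $f(Z)>0$. Scale $Z$ so that $\tr_BZ\preceq\omega$, and regard $\omega-\tr_BZ$ as a pattern of size $1$. For every $q$ larger than the size of $Z$, the state $Z\oplus(\omega-\tr_BZ)\oplus0$ of size $q$ has marginal $\omega$, and $f$ is positive on it.

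Thus $f$ is a nonzero, nonnegative polynomial on the convex set of states of size $q$ with marginal $\omega$. It is therefore positive at almost every $X$ in this set. For such an $X$, every rotation $\sigma$ of $X[d]$ has $\|\sigma\|\le2q/d$ and $f(\sigma)\ge f(X)d^{1-j}$. Apply Theorem~\ref{thm:tester} with $k=j$, $K=2q$, and $\eta=f(X)$.
\end{proof}

\end{document}
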